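# A one-inequality proof of the robustness bound on the Rademacher complexity of noisy quantum circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise limits the functions that a quantum circuit can represent. Bu, Koh, Li, Luo, and Zhang showed that one additional noise channel reduces the Rademacher complexity of a circuit class by a factor of at most $1+2\gamma$, where $\gamma$ is a free robustness. In this work, we prove their theorem with a single triangle inequality for real numbers. The proof uses no structural property of the Rademacher complexity, no sums of function classes, and no optimal decomposition. We also show that the constant cannot be improved, and that the bound is attained for depolarizing and dephasing noise.

## I. Introduction

Quantum circuits are widely studied as models for machine learning [1], and the devices available to run them are noisy [2]. It is therefore natural to ask how much of the richness of a circuit model survives the noise. One measure of this richness is the Rademacher complexity [3], which records how well a function class correlates with random signs.

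Several works have estimated the statistical complexity of quantum circuits. For example, in [4], Caro and Datta bound their pseudo-dimension. In [5, 6], Bu, Koh, Li, Luo, and Zhang bound their Rademacher complexity in terms of magic and of general quantum resources. In [7], the same authors turn to noise. Their main theorem (Theorem 6 of [7]) states that an additional noise channel can lower the Rademacher complexity by a factor of at most $1+2\gamma$.

The only proof of this theorem that we know is the original one, which works with whole classes. It places the less noisy class inside a Minkowski difference of two rescaled convex hulls, and then applies four structural properties of the Rademacher complexity.

In this paper, we treat one circuit and one choice of signs at a time, which reduces the theorem to one triangle inequality. The original proof is already short, and ours rests on the same linearity. The gain is that all of its intermediate constructions and auxiliary facts can be dropped.

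The ingredients have earlier sources. The inequality we use is the elementary half of the duality for robustness, described by Regula [8] and by Takagi and Regula [9] for states, and by Takagi [10] for channels. It also bounds the range of the estimator in probabilistic error cancellation [11]. Fixing the signs is the usual way to prove the structural properties in [3], and it is used in [7] for a different lower bound (Proposition 5 there).

## II. Methods

We use the setting of [7]. A data point $\vec x$ is encoded as a state $|\psi(\vec x)\rangle$, and a Hermitian observable $H$ is fixed. A circuit $C$, identified with its channel, defines the function

$$
f_C(\vec x)=\operatorname{Tr}\big[C(|\psi(\vec x)\rangle\langle\psi(\vec x)|)\,H\big].
\tag{1}
$$

Note that $f_C$ is linear in $C$ and bounded by $\|H\|$. All classes below are nonempty sets of channels with the same finite-dimensional input and output registers. For a class $\mathcal A$ and a sample $S=(\vec x_1,\dots,\vec x_m)$, the Rademacher complexity of $\mathcal F\circ\mathcal A=\{f_C:C\in\mathcal A\}$ is

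$$
R_S(\mathcal F\circ\mathcal A)=\mathbb E_{\vec\epsilon}\,\sup_{C\in\mathcal A}|\ell(C)|,
\qquad
\ell(C)=\frac1m\sum_{i=1}^m\epsilon_i f_C(\vec x_i),
\tag{2}
$$

where the $\epsilon_i$ are independent uniform signs.

Next, we recall the free robustness, which goes back to Vidal and Tarrach [12].

**Definition 1** (Free robustness). A number $\lambda\ge0$ is *admissible* for a channel $C$, relative to a class $\mathcal B$, if

$$
\frac{C+\lambda\Phi_-}{1+\lambda}=\Phi_+
\qquad\text{for some }\Phi_+,\Phi_-\in\operatorname{Conv}(\mathcal B).
\tag{3}
$$

Let $r_{\mathcal B}(C)$ be the infimum of the admissible numbers, with $\inf\emptyset=\infty$, and let

$$
\gamma(\mathcal A,\mathcal B)=\sup_{C\in\mathcal A}r_{\mathcal B}(C).
$$

Given a class $\mathcal C$ of ideal circuits and a collection of local noise channels, let $\mathcal C^{(k)}_{\rm noisy}$ consist of the circuits obtained by inserting exactly $k$ noise channels into a member of $\mathcal C$. We write

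$$
\gamma_{k,k+1}=\gamma\big(\mathcal C^{(k)}_{\rm noisy},\,\mathcal C^{(k+1)}_{\rm noisy}\big).
$$

Ref. [7] defines this quantity with a maximum and a minimum. The two definitions agree whenever those exist.

## III. Results

### A. Lower bound

We now state and prove the main theorem. We read $(1+2\gamma)^{-1}$ as $0$ when $\gamma=\infty$.

**Theorem 2.** *For any classes $\mathcal A,\mathcal B$ and any sample $S$, with $\gamma=\gamma(\mathcal A,\mathcal B)$,*

$$
R_S(\mathcal F\circ\mathcal B)\ge(1+2\gamma)^{-1}R_S(\mathcal F\circ\mathcal A).
\tag{4}
$$

*In particular, for every $k\ge0$,*

$$
R_S\big(\mathcal F\circ\mathcal C^{(k+1)}_{\rm noisy}\big)\ge(1+2\gamma_{k,k+1})^{-1}R_S\big(\mathcal F\circ\mathcal C^{(k)}_{\rm noisy}\big).
\tag{5}
$$

*Proof.* Assume $\gamma<\infty$. Fix the signs, and put $M=\sup_{B\in\mathcal B}|\ell(B)|$. If $\lambda$ is admissible for $C\in\mathcal A$, then $C=(1+\lambda)\Phi_+-\lambda\Phi_-$. Writing out the two mixtures gives $C=\sum_jv_jB_j$ with $B_j\in\mathcal B$ and $\sum_j|v_j|=1+2\lambda$. Since $\ell$ is linear,

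$$
|\ell(C)|\le\sum_j|v_j|\,|\ell(B_j)|\le(1+2\lambda)M.
\tag{6}
$$

Taking the infimum over $\lambda$ and the supremum over $C$ gives $\sup_{C\in\mathcal A}|\ell(C)|\le(1+2\gamma)M$. Averaging over the signs gives (4). ∎

Eq. (5) is Theorem 6 of [7], with the same constant and no added hypothesis. Taking instead $\mathcal A=\mathcal C$ and $\mathcal B=\mathcal C^{(k)}_{\rm noisy}$ compares the noisy circuits directly with the noiseless ones.

Let us compare this argument with Appendix C of [7]. That proof has three steps, none of which is needed here.

1. It decomposes every circuit with the same weight $\gamma$. This uses the attainment of the minimum and, implicitly, the fact that an admissible weight can be increased. In (6), each circuit keeps its own weight, and the infimum is taken afterwards.
2. It forms the set $(1+\gamma)\operatorname{Conv}(\mathcal B)-\gamma\operatorname{Conv}(\mathcal B)$ and the corresponding function class. Our proof introduces no auxiliary class.
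3. It bounds the complexity of that class using monotonicity, subadditivity, homogeneity, and invariance under convex hulls. Each of these has its own proof at fixed signs, and the single line (6) replaces all four.

The first inequality in (6) applies to any signed decomposition of $C$, including one obtained by inserting a recovery map after a noise channel. It therefore also gives the recovery-map bound (Proposition 8 of [7]) directly, without passing through the robustness.

The proof of the main theorem is complete at this point. The remaining results are supplements.

### B. Tightness of the bound

One might suspect that so crude an estimate loses something. The next proposition shows that it does not, if the observable is arbitrary and an idle reference register is allowed. Adding such a register does not change $\gamma$.

**Proposition 3.** *Let $0\le K<1+2\gamma(\mathcal A,\mathcal B)$. Take $m=1$, and let the circuits act on one half of a maximally entangled state. Then there is a Hermitian observable $H$ on the output and reference registers such that*

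$$
R_S(\mathcal F\circ\mathcal A)>K\,R_S(\mathcal F\circ\mathcal B).
$$

The proof is given in Appendix A. It is the known duality for robustness [8–10], read as a statement about a single sample.

We now show that equality holds in (5) for the two noise models considered in [7]. The signed decompositions below are the standard ones from error mitigation [10, 11]. For a Pauli matrix $P$, we write $\mathcal U_P$ for conjugation by $P$.

***Example 1*** (Depolarizing channel). Let $\mathcal C$ be the two-qubit Pauli circuits, and let the noise be the single-qubit channel

$$
D=(1-3p)\,\mathrm{id}+p(\mathcal U_X+\mathcal U_Y+\mathcal U_Z),\qquad 0\le p<1/4.
$$

This channel multiplies $X$, $Y$, and $Z$ by $1-4p$. With $\lambda=3p/(1-4p)$, evaluation on the Pauli basis gives

$$
\mathrm{id}=(1+\lambda)D-\tfrac{\lambda}{3}(\mathcal U_X+\mathcal U_Y+\mathcal U_Z)\circ D .
$$

Appending this identity to a circuit shows that $\gamma_{0,1}\le\lambda$.

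Take one sample, encoded as a Bell state $|\Omega\rangle$, and let $H=2|\Omega\rangle\langle\Omega|-(1-2p)I$. Without noise, the output has fidelity $1$ or $0$ with $|\Omega\rangle$, so $f_C$ takes the values $1+2p$ and $-(1-2p)$. With one noise channel, the fidelity is $1-3p$ or $p$, so $f_C=\pm(1-4p)$. The two complexities are therefore $1+2p$ and $1-4p$, and their ratio is $1+2\lambda$. By Theorem 2, $\gamma_{0,1}=\lambda$, and (5) is an equality for $k=0$.

***Example 2*** (Dephasing channel). Let $\mathcal C$ be the one-qubit Pauli circuits, and let $D=(1-p)\,\mathrm{id}+p\,\mathcal U_Z$ with $0\le p<1/2$. With $\lambda=p/(1-2p)$, we have

$$
\mathrm{id}=(1+\lambda)D-\lambda\,\mathcal U_Z\circ D,
$$

so $\gamma_{k,k+1}\le\lambda$. Take one sample, encoded as $|+\rangle$, and let $H=X$. Every circuit with $k$ noise channels has $f_C=\pm(1-2p)^k$, so consecutive complexities have ratio $(1-2p)^{-1}=1+2\lambda$. Hence $\gamma_{k,k+1}=\lambda$, and (5) is an equality for every $k$.

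### C. Upper bound for an added channel

Fixing the signs also shortens the proof of a related result, Theorem 1 of [6]. That result concerns the complexity $\hat R_S$ defined as in (2) but without the absolute value. Its nontrivial inequality is the following, which is proved in [6] by analyzing a set of sign vectors in two lemmas.

**Proposition 4.** *For any class $\mathcal B$ and any channel $C$ with $r=r_{\mathcal B}(C)<\infty$,*

$$
\hat R_S\big(\mathcal F\circ(\mathcal B\cup\{C\})\big)\le(1+r)\,\hat R_S(\mathcal F\circ\mathcal B).
$$

*Proof.* Fix the signs, and let $[a,b]$ be the smallest closed interval containing $\ell(\mathcal B)$. For admissible $\lambda$,

$$
\ell(C)=\ell(\Phi_+)+\lambda\big(\ell(\Phi_+)-\ell(\Phi_-)\big),
\qquad \ell(\Phi_\pm)\in[a,b].
$$

Thus $\ell(C)$ lies within distance $r(b-a)$ of $[a,b]$. A single new point extends the interval at only one end, so its length grows by a factor of at most $1+r$. Since $\ell$ and $-\ell$ have the same distribution, the expected length of this interval is $2\hat R_S$ for any class. Averaging over the signs proves the claim. ∎

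The proof is unchanged if the observable depends on the data point, as it does in [6].

## IV. Concluding remarks

In this study, we derived the robustness lower bound of [7] from one triangle inequality, applied to a single circuit at fixed signs. The argument uses only the linearity of expectation values in the channel. It therefore holds for arbitrary noise, and it applies verbatim with Gaussian variables in place of signs. The constant $1+2\gamma$ is already optimal for one sample, so a better bound would have to use information about the encoding or the observable.

## Appendix A: Proof of Proposition 3

*Proof.* Let $V$ be the real span of all channels on the given registers, and let $\Omega$ be the maximally entangled input state. The Choi map $\Phi\mapsto(\Phi\otimes\mathrm{id})(\Omega)$ is a linear injection of $V$ into the Hermitian operators. Hence every real linear functional $L$ on $V$ has the form

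$$
L(\Phi)=\operatorname{Tr}\big[(\Phi\otimes\mathrm{id})(\Omega)\,H\big]
$$

for some Hermitian $H$. For this observable and $m=1$, the complexity of a class is the supremum of $|L|$ over that class.

Choose $C\in\mathcal A$ with $1+2r_{\mathcal B}(C)>K$. It suffices to find $L$ with $|L|\le1$ on $\mathcal B$ and $L(C)>K$. Let $W$ be the real span of $\mathcal B$. If $C\notin W$, take $L$ to vanish on $W$, with $L(C)=K+1$.

Suppose that $C\in W$. Define a seminorm on $W$ by

$$
\|\Phi\|_{\mathcal B}=\inf\Big\{\sum_j|v_j| \;:\; \Phi=\sum_jv_jB_j,\ B_j\in\mathcal B\Big\}.
$$

In any decomposition $C=\sum_jv_jB_j$, trace preservation forces $\sum_jv_j=1$. If the negative coefficients sum to $-\lambda$, the positive ones therefore sum to $1+\lambda$. Normalizing the two groups shows that $\lambda$ is admissible for $C$, with $\Phi_-$ arbitrary when $\lambda=0$. Since $\sum_j|v_j|=1+2\lambda$, we obtain

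$$
\|C\|_{\mathcal B}\ge1+2r_{\mathcal B}(C)>K.
$$

By the Hahn–Banach theorem, there is a linear functional $L$ on $W$ with $L(C)=\|C\|_{\mathcal B}$ and $|L(\Phi)|\le\|\Phi\|_{\mathcal B}$ for all $\Phi\in W$. In particular, $|L|\le1$ on $\mathcal B$. Any linear extension of $L$ to $V$ has the required properties. ∎
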